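\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,bm}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\wb}{\mathbf{w}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\ab}{\mathbf{a}}
\newcommand{\Fb}{\mathbf{F}}
\newcommand{\Kb}{\mathbf{K}}
\newcommand{\Mb}{\bm{\mathcal{M}}}
\newcommand{\Psix}{\bm{\Psi}^{\mathbf{x}}}
\newcommand{\Psiu}{\bm{\Psi}^{\mathbf{u}}}
\newcommand{\Lp}{\mathcal{L}_p}
\newcommand{\CL}{\mathcal{CL}}
\newcommand{\R}{\mathbb{R}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}

\title{Converse Theorems for Neural System Level Synthesis: From Stabilizability to Strongly Stabilizing Base Controllers}
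\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Neural System Level Synthesis describes all $\ell_p$-stabilizing state-feedback policies of a nonlinear discrete-time system through one free stable operator. It assumes a base controller that tolerates additive input perturbations and is itself stable. We prove converse theorems that supply this controller when the dynamics are continuous and the disturbance is additive. First, whenever some controller has the first property, another has both, even if the system has infinite memory. Second, consider a system in state-space form, with $p<\infty$ or time-invariant dynamics. If any causal policy stabilizes it, with no gain bound or regularity assumed, then so does a stable memoryless feedback. If the dynamics are also locally Lipschitz in the input, uniformly in time, this feedback and a scalar state-dependent gain give a bijection between stable operators and stabilizing policies. For these systems both assumptions are thus replaced by stabilizability, which is necessary. Examples show the limits of the results.
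\end{abstract}

\section{Introduction}

Optimizing a nonlinear feedback policy without losing closed-loop stability is a basic difficulty of learning-based control. For linear systems, the Youla parametrization \cite{youla} resolves it by indexing the stabilizing controllers with a free stable parameter. It requires only that the system be stabilizable.

Nonlinear counterparts require more. The classical ones start from a stable system \cite{desoer}, a stable stabilizing controller \cite{anantharam}, or stable kernel representations \cite{fujimoto}. Building on nonlinear System Level Synthesis (SLS) \cite{ho}, Furieri, Galimberti and Ferrari-Trecate \cite{neursls} obtained a parametrization suited to learning. A base controller is augmented with a free stable operator, driven by the reconstructed disturbance. Modeling this operator as a Recurrent Equilibrium Network (REN) \cite{ren} gives the Neural SLS (Neur-SLS) method. Their theorem needs the base controller to tolerate additive input perturbations. To reach all stabilizing policies, it also needs the base controller to be stable.

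Later work falls into two groups. \emph{Global results} have reached model mismatch, output feedback and incremental stability, under assumptions of the same kind. The system is stable or pre-stabilized in \cite{boost,galimberti}. The completeness statements of \cite[Thms.~2 and 3]{barbara} use a Lipschitz or a finite-gain stable base controller. See \cite{tutorial} for a recent overview. \emph{Local results} need less: a stabilizable linearization suffices in \cite{local}, which treats local exponential stability of input-affine systems in continuous time. None of these works determines when a base controller for a complete global parametrization exists.

This question is related to whether stabilizing controllers need memory. Without disturbances, asymptotic controllability yields a control-Lyapunov function \cite{kellett}. With disturbances, dynamic programming and invariant sets yield controllers that meet a prescribed gain or input-to-state estimate \cite{james,shamma,huang}. Memory can also be removed from exponentially stabilizing controllers of switched linear systems \cite{lima}. These results start from a uniform estimate. The stability notion of \cite{neursls} contains none, as it only asks that $\ell_p$ disturbances produce $\ell_p$ trajectories.

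\subsection{Contributions}

We work in the state-feedback, additive-disturbance setting of \cite{neursls}. For continuous dynamics we obtain the following results, which are new to our knowledge.
\begin{itemize}
\item If some base controller tolerates input perturbations, then a stable one does. This holds for all $p$ and for time-varying systems with arbitrary memory.
\item Let the system be in state-space form, with $p<\infty$ or time-invariant dynamics. Stabilizability alone yields a stable memoryless stabilizing feedback. Under a time-uniform local Lipschitz condition in the input, it yields a bijective parametrization of all stabilizing policies. This covers systems for which no base controller in the sense of \cite{neursls} exists.
\item For time-invariant systems, the latter parametrization also preserves uniform bounds, although none is assumed of the policy that witnesses stabilizability.
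\end{itemize}
We complement them with a surjective, nonconstructive parametrization for arbitrary stabilizable systems.

\smallskip

\textbf{Notation:} We write $\ell^n$ for the sequences $\xb=(x_0,x_1,\ldots)$ in $\R^n$, $x_{t:0}$ for $(x_0,\ldots,x_t)$, and $|\cdot|$ for a vector norm. For $1\le p\le\infty$, $\ell_p$ and $\norm{\cdot}_p$ have their usual meaning. For pairs, $\norm{(\xb,\ub)}_p^p=\norm{\xb}_p^p+\norm{\ub}_p^p$, with a maximum if $p=\infty$. An operator is causal if its output at time $t$ depends only on its input up to time $t$. The set $\Lp$ consists of the causal operators that map $\ell_p$ into $\ell_p$. A causal operator is determined by its values on $\ell_p$.

\section{Problem Statement and Neural System Level Synthesis}

Consider the system
\begin{equation}\label{eq:sys}
x_t=f_t(x_{t-1:0},u_{t-1:0})+w_t,\qquad x_0=w_0,
\end{equation}
with $x_t\in\R^n$ and $u_t\in\R^m$, or $\xb=\Fb(\xb,\ub)+\wb$ for short. It is in \emph{state-space form} if $f_t$ depends only on $(x_{t-1},u_{t-1})$. It is \emph{time-invariant} if, in addition, $f_t$ does not depend on $t$.

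A \emph{policy} is any causal operator $\ub=\Kb(\xb)$, continuous or not. It is \emph{memoryless} if $u_t=k_t(x_t)$. It is \emph{stabilizing} if its closed-loop maps $\Psix:\wb\mapsto\xb$ and $\Psiu:\wb\mapsto\ub$ belong to $\Lp$. Let $\CL_p[\Fb]$ be the set of pairs $(\Psix,\Psiu)$ of stabilizing policies. Every state sequence is produced by some disturbance, so each pair determines its policy. We call $\Fb$ \emph{$\ell_p$-stabilizable} if $\CL_p[\Fb]\neq\emptyset$.

Neur-SLS minimizes a cost over $\CL_p[\Fb]$ using the policies
\begin{equation}\label{eq:add}
\ub=\Kb'(\xb)+\Mb(\wb).
\end{equation}
Here $\Kb'$ is the base controller, $\Mb:\ell^n\to\ell^m$ is the design variable, and $\wb=\xb-\Fb(\xb,\ub)$ is computed recursively.

\begin{definition}[{\cite{neursls}}]
A policy $\Kb'$ is \emph{$\ell_p$-Input-State ($\ell_p$-IS) stabilizing} if the solution of
\[
\xb=\Fb(\xb,\ub)+\wb,\qquad \ub=\Kb'(\xb)+\vb
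\]
satisfies $(\xb,\ub)\in\ell_p$ whenever $(\wb,\vb)\in\ell_p$. It is \emph{strongly} $\ell_p$-IS stabilizing if also $\Kb'\in\Lp$.
\end{definition}

\begin{theorem}[{\cite[Thm.~2]{neursls}}]\label{th:old}
Let $\Kb'$ be $\ell_p$-IS stabilizing.
\begin{enumerate}
\item The policy \eqref{eq:add} is stabilizing for every $\Mb\in\Lp$.
\item If $\Kb'\in\Lp$, every element of $\CL_p[\Fb]$ is obtained from some $\Mb\in\Lp$.
\end{enumerate}
\end{theorem}

\smallskip

For a fixed $\Kb'$, neither hypothesis can simply be deleted. Constant operators $\Mb\equiv\vb$ show that conclusion 1) is equivalent to $\Kb'$ being $\ell_p$-IS stabilizing. As for 2), take $x_{t+1}=u_t+w_{t+1}$ and $K'_t=-\sum_{s\le t}x_s$. In closed loop $K'_{t+1}=-v_t-w_{t+1}$, so $\Kb'$ is $\ell_p$-IS stabilizing. Yet the stabilizing policy $\ub=0$ requires the unstable operator $\mathcal{M}_t=\sum_{s\le t}w_s$.

We therefore ask when a base controller can be \emph{chosen} so that the following property holds.

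\begin{definition}
A family of policies indexed by $\Mb$ is an \emph{exact parametrization} if the map from $\Mb$ to the closed-loop maps is a bijection from $\Lp$ onto $\CL_p[\Fb]$.
\end{definition}

\section{Main Result: Existence of Base Controllers for an Exact Parametrization}

We allow the free term in \eqref{eq:add} to be scaled by a positive function of the state. The scaling relies on the following condition on a system in state-space form: there is a nondecreasing $\Lambda:[0,\infty)\to[1,\infty)$ such that
\begin{equation}\label{eq:lip}
|f_t(x,u)-f_t(x,u')|\le\Lambda(R)\,|u-u'|
\end{equation}
for all $t$ and all $|x|,|u|,|u'|\le R$. Every time-invariant system of class $C^1$ satisfies it.

\begin{theorem}\label{th:main}
Let $1\le p\le\infty$ and let every $f_t$ be continuous.
\begin{enumerate}
\item[1)] If $\Fb$ has an $\ell_p$-IS stabilizing controller, then it has a strongly $\ell_p$-IS stabilizing controller $\Kb'$. With this $\Kb'$, \eqref{eq:add} is an exact parametrization.
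\end{enumerate}
Assume further that the system is in state-space form, and that $p<\infty$ or the system is time-invariant.
\begin{enumerate}
\item[2)] The controller $\Kb'$ in 1) can be chosen memoryless.
\item[3)] If $\Fb$ is merely $\ell_p$-stabilizable, it has a memoryless stabilizing policy $u_t=k_t(x_t)$ that belongs to $\Lp$. If \eqref{eq:lip} also holds, then
\begin{equation}\label{eq:new}
u_t=k_t(x_t)+g_t(x_t)\,\mathcal{M}_t(w_{t:0})
\end{equation}
is an exact parametrization, where
\[
g_t(x)=\frac{1}{r\Lambda(r)},\qquad r=1+|x|+|k_t(x)|.
\]
\end{enumerate}
For a time-invariant system, the memoryless maps in 2) and 3) can be chosen independent of $t$.
\end{theorem}

\smallskip

Points 2) and 3) rest on a lemma about the auxiliary system
\begin{equation}\label{eq:aux}
x_{t+1}=h_t(x_t,a_t,v_t)+w_{t+1},\qquad x_0=w_0,
\end{equation}
with control $a_t\in\R^m$ and a second disturbance $v_t\in\R^m$. Call a causal policy $\ab=\Kb(\xb)$ \emph{$\ell_p$-admissible} if $(\wb,\vb)\in\ell_p$ implies $(\xb,\ab)\in\ell_p$. The lemma is proved in Section~\ref{sec:constr}.

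\begin{lemma}\label{le:key}
Let every $h_t$ be continuous, and let $p<\infty$ or $h_t\equiv h$. If \eqref{eq:aux} has an $\ell_p$-admissible policy, then it has one that is memoryless, $a_t=k_t(x_t)$, and belongs to $\Lp$.

If $h_t\equiv h$, one can take $k_t\equiv k$ such that, for some nondecreasing function $\rho$ and $s=\norm{(\wb,\vb)}_p$,
\begin{equation}\label{eq:gain}
\norm{(\xb,\ab)}_p\le
\begin{cases}\rho(s)\,s,&p<\infty,\\ \rho(s),&p=\infty.\end{cases}
\end{equation}
For $p<\infty$, this $k$ is also $\ell_q$-admissible and in $\mathcal{L}_q$ for every $q\in[1,p]$.
\end{lemma}

\smallskip

\noindent\emph{Proof of Theorem~\ref{th:main}:}
1) Let $\Kb$ be $\ell_p$-IS stabilizing. For any $\xb\in\ell^n$ we define $\ab=\Kb'(\xb)$ recursively. Let $\beta_t=\norm{x_{t:0}}_p$. Let $\alpha_t$ be the infimum of $\norm{(w_{t:0},v_{t-1:0})}_p$ over all pairs for which
\begin{equation}\label{eq:explain}
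\xb=\Fb(\xb,\ab+\vb)+\wb
\end{equation}
holds up to time $t$. This number is finite and depends only on $x_{t:0}$ and $a_{t-1:0}$. Set
\[
a_t=\begin{cases}K_t(x_{t:0}),&\lfloor\alpha_t\rfloor\le\lfloor\beta_t\rfloor,\\ 0,&\text{otherwise.}\end{cases}
\]
We claim that $(\xb,\ab)\in\ell_p$ if at least one of the sequences $(\alpha_t)$, $(\beta_t)$ is bounded. Both are nondecreasing, so the integer part of each is either eventually constant or tends to infinity. Hence the same branch is used from some time on.

If this is the second branch, then eventually $\beta_t<\alpha_t$, so $(\beta_t)$ is bounded. Thus $\xb\in\ell_p$, and $\ab$ has finite support.

If it is the first branch, then eventually $\alpha_t<\beta_t+1$, so $(\alpha_t)$ is bounded. For each $t$, pick a pair that satisfies \eqref{eq:explain} up to time $t$ and has norm at most $\alpha_t+1$. A subsequence of these pairs converges entrywise to some $(\wb,\vb)$. The limit lies in $\ell_p$, and it satisfies \eqref{eq:explain} because each $f_t$ is continuous. The input $\ub=\ab+\vb$ equals $\Kb(\xb)+\vb'$, where $\vb'-\vb=\ab-\Kb(\xb)$ has finite support. Since $\Kb$ is $\ell_p$-IS stabilizing, $(\xb,\ub)\in\ell_p$. Then $\ab=\ub-\vb\in\ell_p$, and the claim is proved.

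If $\xb\in\ell_p$, then $(\beta_t)$ is bounded, so $\Kb'\in\Lp$. If $\xb$ is the closed-loop state under $\Kb'$ and $(\wb,\vb)\in\ell_p$, then $\alpha_t\le\norm{(\wb,\vb)}_p$, so $\Kb'$ is $\ell_p$-IS stabilizing. By Theorem~\ref{th:old}, \eqref{eq:add} maps $\Lp$ onto $\CL_p[\Fb]$. The map is injective because $\Mb=\Psiu-\Kb'(\Psix)$.

2) Apply Lemma~\ref{le:key} with $h_t(x,a,v)=f_{t+1}(x,a+v)$. For this choice, $\ell_p$-admissible means $\ell_p$-IS stabilizing.

3) Lemma~\ref{le:key} with $h_t(x,a,v)=f_{t+1}(x,a)$ gives $k_t$. Assume \eqref{eq:lip}, let $\Mb\in\Lp$ and $\wb\in\ell_p$, and put $\vb=\Mb(\wb)$. Along the closed loop of \eqref{eq:new}, define $\Delta_0=0$ and
\[
\Delta_{t+1}=f_{t+1}(x_t,u_t)-f_{t+1}(x_t,k_t(x_t)).
\]
Let $r_t=1+|x_t|+|k_t(x_t)|$, and note that $g_t\le1$. If $|v_t|\le r_t$, then $|u_t|\le r_t$, and \eqref{eq:lip} gives $|\Delta_{t+1}|\le|v_t|$. If $|v_t|>r_t$, then $x_t$, $k_t(x_t)$ and $u_t$ have norm at most $2|v_t|$. In both cases
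\begin{equation}\label{eq:delta}
|\Delta_{t+1}|\le\Lambda(2\norm{\vb}_p)\,|v_t|.
\end{equation}
So $\xb$ is the response of the policy $k_t$ to the disturbance $\wb+\bm{\Delta}\in\ell_p$. Hence $\xb$, $(k_t(x_t))_t$ and $\ub$ belong to $\ell_p$.

Conversely, let $(\Psix,\Psiu)\in\CL_p[\Fb]$, and write $\xb=\Psix(\wb)$, $\ub=\Psiu(\wb)$. By induction on $t$, \eqref{eq:new} has these closed-loop maps if and only if
\begin{equation}\label{eq:inverse}
\mathcal{M}_t(w_{t:0})=r_t\Lambda(r_t)\,\big(u_t-k_t(x_t)\big)
\end{equation}
for all $t$ and $\wb$. This defines exactly one causal operator. If $\wb\in\ell_p$, then $\xb$, $\ub$ and $(k_t(x_t))_t$ lie in $\ell_p$, and so $(r_t)$ is bounded. Therefore $\Mb\in\Lp$. \hfill$\blacksquare$

\smallskip

By point 1), for continuous dynamics the architecture \eqref{eq:add} can be made complete whenever it can be made stabilizing. By point 3), for the systems covered there, an exact parametrization exists if and only if there is a stabilizing policy. If $\Lambda$ is bounded, input perturbations can be absorbed into $\wb$. Every stabilizing policy is then $\ell_p$-IS stabilizing, and point 2) shows that the gain $g_t$ is not needed.

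\begin{remark}
Scaling the free input by a function of the state is due to Sontag \cite{sontag}; see \cite{jiang} for discrete time. Those works start from a given regular static stabilizer. Point 1) combines two known ideas. Strong stabilization is simultaneous stabilization of the plant and the zero plant \cite{vidyasagar}. Switching on the size of the smallest disturbance that explains the data comes from multiple-model adaptive control \cite{french}.
\end{remark}

\subsection{The case of time-invariant systems}

Say that $\mathbf{A}\in\Lp$ is \emph{bounded on balls} if $\norm{\mathbf{A}(\wb)}_p\le\sigma(\norm{\wb}_p)$ for some nondecreasing $\sigma$. Say that it has \emph{finite gain on balls} if $\norm{\mathbf{A}(\wb)}_p\le\sigma(\norm{\wb}_p)\norm{\wb}_p$ for some such $\sigma$.

\begin{corollary}
Let the system be time-invariant, continuous and $\ell_p$-stabilizable, and let \eqref{eq:lip} hold. Use the feedback $k$ of Lemma~\ref{le:key} in \eqref{eq:new}.
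\begin{enumerate}
\item The closed-loop maps are bounded on balls if and only if $\Mb$ is. For $p<\infty$, they have finite gain on balls if and only if $\Mb$ does.
\item For $p<\infty$, the same $k$ and $g$ give a bijection from $\mathcal{L}_q$ onto $\CL_q[\Fb]$ for every $q\in[1,p]$.
\end{enumerate}
\end{corollary}

\begin{proof}
The ``if'' statements follow from \eqref{eq:gain}, \eqref{eq:delta} and $g\le1$. Applying \eqref{eq:gain} to $\wb=(x,0,0,\ldots)$ and $\vb=0$ gives $|k(x)|\le\rho(|x|)|x|$ for $p<\infty$, and $|k(x)|\le\rho(|x|)$ for $p=\infty$. Together with \eqref{eq:inverse}, this gives the ``only if'' statements. For 2), repeat the proof of point 3) of Theorem~\ref{th:main} with $q$ in place of $p$.
\end{proof}

\subsection{The case of arbitrary systems}

With memory, stabilizability alone does not give a bijection (Example~\ref{ex:memory}). A surjection always exists. We obtain it by switching to a backup policy, as in the Simplex architecture \cite{sha}. The argument is nonconstructive.

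\begin{proposition}
Let $1\le p\le\infty$ and let \eqref{eq:sys} be any $\ell_p$-stabilizable system. There is a causal operator $\mathbf{G}$ such that the policies $\ub=\mathbf{G}(\xb,\Mb(\wb))$, with $\Mb:\ell^n\to\ell^{m+1}$ in $\Lp$, are exactly the stabilizing ones.
\end{proposition}

\begin{proof}
Call a history $(x_{t:0},u_{t:0})$ \emph{viable} if some policy, applied after time $t$, gives $(\xb,\ub)\in\ell_p$ for every $(w_s)_{s>t}\in\ell_p$. Fix one such backup policy for each viable history. The empty history is viable by assumption.

Write the output of $\Mb$ as $(a_t,b_t)\in\R^m\times\R$. Let $\mathbf{G}$ apply $u_t=a_t$ as long as $|x_t|\le|b_t|$ and $(x_{t:0},a_{t:0})$ is viable. At the first time $t$ at which this test fails, it switches permanently to the backup policy of $(x_{t-1:0},a_{t-1:0})$.

Let $\wb\in\ell_p$. If a switch occurs, then $(\xb,\ub)\in\ell_p$ by viability. If not, then $\ub=\ab$ and $|x_t|\le|b_t|$, with the same conclusion. Conversely, every history generated by a stabilizing policy is viable. Its closed-loop maps are therefore reproduced by $\mathcal{M}_t=(\Psi^u_t,|\Psi^x_t|)$, for which the test never fails.
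\end{proof}

\section{Construction of the Memoryless Base Controller}\label{sec:constr}

In this section we prove Lemma~\ref{le:key}. Fix an $\ell_p$-admissible policy $\Kb$ for \eqref{eq:aux}, and write $d_t=(w_{t+1},v_t)$. If $h_t\equiv h$, let $Z=\R^n$ and $z=x$. Otherwise let $Z=\mathbb{N}\times\R^n$ and $z=(t,x)$. In both cases \eqref{eq:aux} reads $z_{t+1}=H(z_t,a_t,d_t)$ with $H$ continuous, and we seek a feedback $k:Z\to\R^m$. For a function $V$ on $Z$, $V_t(x)$ means $V(x)$ in the first case and $V(t,x)$ in the second.

\subsection{Disturbances of finite energy}

Let $p<\infty$. We first build a feedback near the origin. It uses a gliding-hump argument and a truncated version of the dynamic programming recursion of nonlinear $\mathcal{H}_\infty$ control \cite{james}. We then build a feedback that reaches this region. Its nested sets and horizons are akin to the ``bubbles'' used in \cite{bose} for step-counter strategies in finitely branching games.

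Set $c(x,a)=|x|^p+|a|^p$, and call $e(d)=|w|^p+|v|^p$ the energy of $d=(w,v)$. For $\gamma\ge1$ and any function $S:Z\to[0,4]$, define
\[
R_\gamma S(z,a)=\sup_d\,\{S(H(z,a,d))-\gamma e(d)\}\in[0,4].
\]
This function is continuous even if $S$ is not. Indeed,
\[
\hat S(y)=\sup_{y'}\max\{0,\,S_{t+1}(y')-\gamma|y'-y|^p\}
\]
is a supremum of functions of $y$ with a common Lipschitz constant. Moreover, $R_\gamma S(z,a)$ is the maximum of $\hat S(h_t(x,a,v))-\gamma|v|^p$ over the compact set $|v|^p\le4$.

\smallskip
\noindent\emph{Step 1: a uniform bound after one history.}
Run $\Kb$ from $x_0=0$. We claim that there are a finite sequence $d_0,\ldots,d_{t_0-1}$ and $\delta\in(0,1]$ such that, for every continuation and every $t\ge t_0$,
\begin{equation}\label{eq:hump}
E_t\le\delta\ \Longrightarrow\ C_t+c(x_t,a_t)\le\tfrac12,
\end{equation}
where $E_t=\sum_{s=t_0}^{t-1}e(d_s)$ and $C_t=\sum_{s=t_0}^{t-1}c(x_s,a_s)$.

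Otherwise, every finite disturbance sequence could be extended by a finite block of arbitrarily small energy, during which $c$ sums to more than $1/2$. Concatenating such blocks with energies at most $2^{-i}$ gives an $\ell_p$ disturbance with $\sum_tc(x_t,a_t)=\infty$. This contradicts admissibility.

\smallskip
\noindent\emph{Step 2: a local storage function.}
Fix $\gamma\ge1/\delta$. Let $V^0=0$ and
\begin{equation}\label{eq:vi}
V^{N+1}(z)=\min\Big\{1,\min_{|a|\le1}\big[c(x,a)+R_\gamma V^N(z,a)\big]\Big\}.
\end{equation}
The functions $V^N$ increase to some $V:Z\to[0,1]$. The continuous functions $R_\gamma V^N(z,\cdot)$ then increase to the continuous function $R_\gamma V(z,\cdot)$. By Dini's theorem the convergence is uniform on $|a|\le1$. Hence $V$ is a fixed point of \eqref{eq:vi}, and in particular it is continuous.

For every continuation in Step 1 with $E_t\le\delta$, we show by induction on $N$ that
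\begin{equation}\label{eq:ind}
V^N(z_t)\le\tfrac12-C_t+\gamma E_t.
\end{equation}
The case $N=0$ follows from \eqref{eq:hump}. For the inductive step use the input $a_t$ of $\Kb$, which satisfies $|a_t|\le1$ by \eqref{eq:hump}. It suffices to check that, for all $d$,
\[
V^N(H(z_t,a_t,d))-\gamma e(d)\le\tfrac12-C_t-c(x_t,a_t)+\gamma E_t.
\]
If $E_t+e(d)\le\delta$, this is the induction hypothesis at time $t+1$. Otherwise the left side is at most $1-\gamma(\delta-E_t)\le\gamma E_t$, and \eqref{eq:hump} concludes.

Let $\mu_t=\inf_xV_t(x)$. The zero continuation in \eqref{eq:ind} gives $\mu_t\le1/2$ for $t\ge t_0$. For such $t$ the infimum is attained at some $\xi_t$, because $V_t(x)\ge\min\{1,|x|^p\}$.

Define the open set $B=\{z:V(z)<1\}$. For $z\in B$, let $k(z)$ attain the inner minimum in the fixed-point equation. Then, for all $z\in B$ and all $d$,
\begin{equation}\label{eq:diss}
V(H(z,k(z),d))\le V(z)-c(x,k(z))+\gamma e(d).
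\end{equation}
Taking $d=0$ gives
\begin{equation}\label{eq:low}
c(x,k_t(x))\le V_t(x)-\mu_{t+1}\qquad\text{on }B.
\end{equation}
At $x=\xi_t$ this shows that $\mu_t$ is nonincreasing for $t\ge t_0$. The numbers $\varepsilon_t=\mu_{t-1}-\mu_{t+1}$, $t>t_0$, are therefore nonnegative and summable.

For $t>t_0$, put $\zeta_t=h_{t-1}(\xi_{t-1},k_{t-1}(\xi_{t-1}),0)$. Apply \eqref{eq:diss} at $\xi_{t-1}$ with $d=(x-\zeta_t,0)$ to get
\[
V_t(x)\le\mu_{t-1}+\gamma|x-\zeta_t|^p\qquad\text{for all }x.
\]
In particular $V_t(\zeta_t)\le\mu_{t-1}<1$, so \eqref{eq:low} gives $|\zeta_t|^p\le\varepsilon_t$. With $L=1+2^p\gamma$, we conclude that
\begin{equation}\label{eq:up}
V_t(x)-\mu_{t+1}\le L(|x|^p+\varepsilon_t),\qquad x\in\R^n,\ t>t_0.
\end{equation}
We record two consequences.
\begin{itemize}
\item[(P1)] If $x_t\to0$, then $z_t\in B$ for all large $t$. Moreover, $k$ defines an operator in $\Lp$, however it is extended outside $B$.
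\item[(P2)] If $t>t_0$, $z_t\in B$, $a_t=k(z_t)$ and $\varepsilon_t+\gamma e(d_t)\le1/(2L)$, then $z_{t+1}\in B$.
\end{itemize}
The first part of (P1) follows from \eqref{eq:up}. For $\xb\in\ell_p$, \eqref{eq:low} and \eqref{eq:up} then give $|k_t(x_t)|^p\le L(|x_t|^p+\varepsilon_t)$ for large $t$, which is the second part. For (P2), \eqref{eq:up} gives $|x_t|^p\ge(V(z_t)-\frac12)/L-\varepsilon_t$. Then \eqref{eq:diss} yields
\[
V(z_{t+1})\le\Big(1-\frac1L\Big)V(z_t)+\frac1{2L}+\varepsilon_t+\gamma e(d_t)<1.
\]

\smallskip
\noindent\emph{Step 3: uniform horizons for reaching $B$.}
Let $W_N=0$ on $B$ for all $N$. For $z\notin B$, let
\begin{equation}\label{eq:W}
W_0(z)=4,\qquad W_N(z)=\min_{|a|\le N}R_1W_{N-1}(z,a).
\end{equation}
Each $W_N$ is nonnegative, continuous on the closed set $Z\setminus B$, and zero elsewhere. It is thus upper semicontinuous. By induction $W_N$ is nonincreasing in $N$. We claim that its limit $W$ is zero.

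Let $W(z)>0$, so that $z\notin B$, and fix any $a$. For $N\ge|a|$ consider
\[
D_N=\{d:\ W_N(H(z,a,d))-e(d)\ge W(z)\}.
\]
These sets are nested, closed and bounded. They are nonempty, because the supremum $R_1W_N(z,a)\ge W_{N+1}(z)\ge W(z)$ is attained. Any $d$ in their intersection satisfies
\begin{equation}\label{eq:adv}
W(H(z,a,d))\ge W(z)+e(d).
\end{equation}
Since $w$ is additive, a finite disturbance sequence steers the closed loop of $\Kb$ to $z$. From then on, answer each input of $\Kb$ with a disturbance that satisfies \eqref{eq:adv}. Then $W$ stays positive, so the trajectory stays outside $B$. The additional energy is at most $4$, since $W\le4$. Admissibility now gives $x_t\to0$, which contradicts (P1).

Thus $W=0$. The open sets $\{W_N<1\}$ increase and cover $Z$, so every compact set lies in one of them.

\smallskip
\noindent\emph{Step 4: the feedback outside $B$.}
Let $X_1\subseteq X_2\subseteq\cdots$ be compact sets such that each compact subset of $Z$ lies in one of them. Set $Z_1=X_1$ and $N_0=1$. Given the compact set $Z_j$, choose $N_j\ge N_{j-1}$ such that $W_{N_j}<1$ on $Z_j$. Let $Z_{j,N_j}=Z_j$ and, for $N=N_j,\ldots,1$,
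\begin{multline*}
Z_{j,N-1}=Z_{j,N}\cup\{H(z,a,d):\\ z\in Z_{j,N},\ |a|\le N,\ e(d)\le1\}.
\end{multline*}
Finally set $Z_{j+1}=Z_{j,0}\cup X_{j+1}$. All these sets are compact. For $z\notin B$ define
\begin{equation}\label{eq:phi}
\varphi(z)=\min_{(j,N):\,z\in Z_{j,N}}\Big[j+\frac{N}{N_j}+W_N(z)\Big],
\end{equation}
where $j\ge1$ and $0\le N\le N_j$.

Let $i$ be the least index with $z\in Z_i$. The pair $(i,N_i)$ has value less than $i+2$. So only finitely many pairs matter, the minimum is attained, and $\varphi$ is bounded on compact subsets of $Z\setminus B$. Every pair in \eqref{eq:phi} has $z\in Z_{j+1}$, and hence $j\ge i-1$. A pair with $N=0$ thus has value $j+4\ge i+3$ and is not a minimizer.

Choose a minimizing pair $(j,N)$, so that $N\ge1$. Let $k(z)$ attain the minimum that defines $W_N(z)$ in \eqref{eq:W}. Suppose that $e(d)\le1$ and $z^+=H(z,k(z),d)\notin B$. Then $z^+\in Z_{j,N-1}$ and $W_{N-1}(z^+)\le W_N(z)+e(d)$. Therefore
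\begin{equation}\label{eq:dec}
\varphi(z^+)\le\varphi(z)-\frac1{N_j}+e(d),\qquad j\le\varphi(z).
\end{equation}
This gives a third property.
\begin{itemize}
\item[(P3)] Consider a closed-loop segment under $k$ that starts at $z$ and stays outside $B$. Suppose that $e(d_t)\le1$ at each step and that the total energy is at most $E$. Let $J=\lceil\varphi(z)+E\rceil$. Then the segment lies in $Z_{J+1}$, its inputs have norm at most $N_J$, and it has at most $JN_J$ steps.
\end{itemize}
Indeed, \eqref{eq:dec} keeps $\varphi\le J$, so every minimizing pair along the segment has $j\le J$. After $\nu$ steps we have $0\le\varphi\le J-\nu/N_J$.

\smallskip
\noindent\emph{Step 5: admissibility.}
Apply $k$, and let $(\wb,\vb)\in\ell_p$. For all large $t$ we have $e(d_t)\le1$ and $\varepsilon_t+\gamma e(d_t)\le1/(2L)$. By (P3) the trajectory visits $B$ at arbitrarily large times. By (P2) it eventually stays there. Summing \eqref{eq:diss} gives $\sum_tc(x_t,a_t)<\infty$. Together with (P1), this proves the first statement of the lemma.

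\smallskip
\noindent\emph{Step 6: the time-invariant case.}
Now $k$ depends only on $x$, $\mu_t\equiv\mu\le1/2$ and $\varepsilon_t=0$. Hence \eqref{eq:up} and (P2) hold at all times. If $Ls^p<1/2$, then \eqref{eq:up}, \eqref{eq:diss} and $\gamma\le L$ keep $V(x_t)\le\mu+Ls^p<1$. Summing \eqref{eq:diss} gives $\sum_tc(x_t,a_t)\le Ls^p$.

To obtain \eqref{eq:gain}, it remains to bound $\sum_tc(x_t,a_t)$ uniformly over $s^p\le E$, for each $E$. Cut the trajectory at the steps with $e(d_t)>1/(2L\gamma)$. This leaves at most $1+2L\gamma E$ pieces. By (P2), each piece consists of a part outside $B$ followed by a part inside $B$, either of which may be empty. The sum of $c$ over the first part is bounded by (P3). The sum over the second part is at most $1+\gamma E$, by \eqref{eq:diss}. So the cost of a piece is bounded in terms of $E$ and a bound on its first state. This cost bounds the last state and input of a finite piece. By continuity of $h$, it then bounds the first state of the next piece. Since $|x_0|^p\le E$, induction over the pieces gives the uniform bound.

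Finally, let $1\le q\le p$. By \eqref{eq:low} and \eqref{eq:up}, $|k(x)|\le L^{1/p}|x|$ near the origin, so $k$ is in $\mathcal{L}_q$. If $(\wb,\vb)\in\ell_q\subseteq\ell_p$, the trajectory eventually stays in $B$. There, $y_t=(V(x_t)-\mu)^{1/p}$ satisfies
\[
y_{t+1}\le(1-1/L)^{1/p}\,y_t+(\gamma e(d_t))^{1/p},
\]
by \eqref{eq:diss} and \eqref{eq:up}. Hence $(y_t)\in\ell_q$, and \eqref{eq:low} gives $(\xb,\ab)\in\ell_q$.

\subsection{Bounded disturbances}

Let $p=\infty$ and $h_t\equiv h$, and put $|d|=\max\{|w|,|v|\}$. We use robust controlled invariance \cite{bertsekas}. Call a bounded set $S\subset\R^n$ \emph{$D$-invariant} if there is a bounded map $\kappa:S\to\R^m$ with $H(x,\kappa(x),d)\in S$ for all $x\in S$ and $|d|\le D$. Finite unions of $D$-invariant sets are $D$-invariant.

\smallskip
\noindent\emph{Step 1: for each $D$, every compact set lies in a $D$-invariant set.}
Let $O$ be the union of the interiors of all $D$-invariant sets. Each compact subset of $O$ lies in a $D$-invariant set. It therefore suffices to show that $Y=\R^n\setminus O$ is empty. Suppose that it is not.

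Call a finite closed-loop trajectory of $\Kb$ a \emph{$Y$-path} if its states lie in $Y$ and its disturbances satisfy $|d_t|\le D+2$. Any $x_0\in Y$ is a $Y$-path. If every $Y$-path had $Y$-path extensions with arbitrarily large final pair $(x_t,a_t)$, repeated extension would give an unbounded trajectory under a bounded disturbance. This is impossible. So there is a $Y$-path for which the final pairs of all its $Y$-path extensions, itself included, form a bounded set $P$. Let $X\subseteq Y$ be the nonempty set of states that occur in $P$. For $(x,a)\in P$ and $|d|\le D+2$,
\begin{equation}\label{eq:closed}
H(x,a,d)\in Y\ \Longrightarrow\ H(x,a,d)\in X.
\end{equation}

By uniform continuity on bounded sets, there is $\epsilon\in(0,1]$ such that $|h(x',a,v)-h(x,a,v)|\le1$ whenever $(x,a)\in P$, $|x'-x|<\epsilon$ and $|v|\le D$. Let $S$ be the open $\epsilon$-neighborhood of $X$. For $x'\in S$, choose $(x,a)\in P$ with $|x'-x|<\epsilon$, and set $\kappa(x')=a$. Consider a successor $y=H(x',a,d)$ with $|d|\le D$.

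Suppose that some $y'\in Y$ has $|y'-y|<\epsilon$. Changing $w$ by at most $2$, we can write $y'=H(x,a,d')$ with $|d'|\le D+2$. By \eqref{eq:closed}, $y'\in X$, and hence $y\in S$.

The remaining successors, over all $x'\in S$ and $|d|\le D$, form a bounded set at distance at least $\epsilon$ from $Y$. Its closure is a compact subset of $O$, so it lies in a $D$-invariant set $S'$. Thus $S\cup S'$ is $D$-invariant. Since $S$ is open, $X\subseteq S\subseteq O$. This contradicts $\emptyset\ne X\subseteq Y$.

\smallskip
\noindent\emph{Step 2: the feedback.}
Let $S_0=\emptyset$. For $j\ge1$, choose a $j$-invariant set $S_j\supseteq S_{j-1}\cup\{|x|\le j\}$, with associated map $\kappa_j$. Define $k=\kappa_j$ on $S_j\setminus S_{j-1}$. This map is bounded on bounded sets, so it defines an operator in $\mathcal{L}_\infty$.

Fix an integer $D\ge1$. The successors of $S_D$ under $k$ and $|d|\le D$ form a bounded set. They therefore lie in some $S_J$ with $J\ge D$. For $D<j\le J$, the successors of $S_j\setminus S_{j-1}$ lie in $S_j$. Hence every trajectory with $\norm{(\wb,\vb)}_\infty\le D$ stays in $S_J$. This proves admissibility and \eqref{eq:gain}, and completes the proof of Lemma~\ref{le:key}. \hfill$\blacksquare$

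\subsection{Use in Neur-SLS}

Let $p=2$, and let $\Mb[\theta]$ be a REN that belongs to $\mathcal{L}_2$ for every parameter $\theta$, as in \cite{neursls,ren}. Under the hypotheses of point 3) of Theorem~\ref{th:main}, including \eqref{eq:lip}, substituting $\Mb[\theta]$ into \eqref{eq:new} gives a stabilizing policy for every $\theta$. Training remains unconstrained, and any loss of expressivity is due to the REN class alone.

The recursions \eqref{eq:vi}, \eqref{eq:W} and \eqref{eq:phi} use only the model and a sufficiently large $\gamma$. The policy $\Kb$ appears only in their analysis. They do involve dynamic programming over the state space, and we make no claim of computational efficiency.

\section{Examples}

The following scalar systems show the reach and the limits of Theorem~\ref{th:main}.

\begin{example}[The gain $g_t$ is needed]
Consider $x_{t+1}=x_t^2u_t+w_{t+1}$, an example in the spirit of \cite{sontag}. The policy $\ub=0$ stabilizes it for every $p$, so point 3) applies. However, no $\Kb'$ is $\ell_p$-IS stabilizing. Take $x_0=4$, no further disturbance $w_t$, and $v_t=\pm2^{-t}$ with the sign chosen so that $|u_t|\ge2^{-t}$. Then $|x_t|\ge2^{t+2}$ by induction. Theorem~\ref{th:old} thus applies to no base controller for this system.
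\end{example}

\begin{example}[The feedback $k$ may have to be discontinuous]
Let $p<\infty$ and $x_{t+1}=2x_t+u_t^3-u_t+w_{t+1}$. Choosing a real root of $u^3-u=-2x_t$ of least modulus gives $\xb=\wb$ and $\ub\in\ell_p$.

Suppose that a continuous $k$ is stabilizing. Then $k(0)=0$. The closed-loop map has no positive fixed point, and it cannot exceed $x$ for all $x>0$. Hence $k(x)^3-k(x)<-x$ for all $x>0$. The connected set $k((0,\infty))$ thus lies in $(0,1)$ or in $(-\infty,-1)$. The first option fails for $x\ge1$, and the second contradicts $k(0)=0$.
\end{example}

\begin{example}[Time invariance is needed for $p=\infty$]
Let $b(x)=\max\{0,1-|x|\}$. Let $\tau$ be continuous and nondecreasing, zero on $(-\infty,1]$, and equal to $4^j$ on $[4^j-j,4^j+j]$ for each $j\ge1$. Consider
\[
x_{t+1}=\tau(x_t)+b(x_t)(u_t-t)+w_{t+1}.
\]
Apply $u_t=t+4^{t+1}/b(x_t)$ if $|x_t|<1$, and $u_t=0$ otherwise. Let $\norm{\wb}_\infty\le D$. If $|x_t|<1$ at a time $t\ge D$, all later states are within $D$ of $4^{t+1}$. Hence $|x_t|<1$ only finitely often. Afterwards $u_t=0$ and $x_{t+1}=\tau(x_t)+w_{t+1}$, which preserves $|x|\le4^j+j$ for every $j\ge D$. The policy is therefore stabilizing. It is also $\ell_\infty$-IS stabilizing, since \eqref{eq:lip} holds with $\Lambda=1$.

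Now take any memoryless policy in $\mathcal{L}_\infty$. The sequence $k_t(0)$ is bounded. Steer the state to $0$ at a large time $t$, and let the disturbance vanish afterwards. The next states are $k_t(0)-t$, $0$, $k_{t+2}(0)-t-2$, $0,\ldots$, which are unbounded. So points 2) and 3) do not extend to time-varying systems with $p=\infty$, although point 1) applies.
\end{example}

\begin{example}[Point 3) fails with infinite memory]\label{ex:memory}
Let $p<\infty$ and $x_t=\sum_{s<t}|u_s|+w_t$. Every finite state history arises from a finitely supported disturbance, and one nonzero input prevents $x_t\to0$. Thus $\ub=0$ is the only stabilizing policy, and no exact parametrization exists.
\end{example}

\section{Conclusions}

For continuous dynamics, the base controller of Neur-SLS can be taken stable as soon as an $\ell_p$-IS stabilizing one exists. For continuous state-space systems that satisfy \eqref{eq:lip}, with $p<\infty$ or time-invariant dynamics, stabilizability alone gives an exact parametrization around a memoryless feedback. Natural next questions are the efficient approximation of this feedback, and converse theorems for output feedback and for disturbances that act on only part of the state.

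\begin{thebibliography}{99}

\bibitem{youla} D.~C. Youla, H.~A. Jabr, and J.~J. Bongiorno, ``Modern Wiener--Hopf design of optimal controllers, Part II: The multivariable case,'' \emph{IEEE Trans. Autom. Control}, vol.~21, 1976.

\bibitem{desoer} C.~A. Desoer and R.-W. Liu, ``Global parametrization of feedback systems with nonlinear plants,'' \emph{Syst. Control Lett.}, vol.~1, 1982.

\bibitem{anantharam} V.~Anantharam and C.~A. Desoer, ``On the stabilization of nonlinear systems,'' \emph{IEEE Trans. Autom. Control}, vol.~29, 1984.

\bibitem{fujimoto} K.~Fujimoto and T.~Sugie, ``Characterization of all nonlinear stabilizing controllers via observer-based kernel representations,'' \emph{Automatica}, vol.~36, 2000.

\bibitem{ho} D.~Ho, ``A system level approach to discrete-time nonlinear systems,'' in \emph{Proc. American Control Conf.}, 2020.

\bibitem{neursls} L.~Furieri, C.~L. Galimberti, and G.~Ferrari-Trecate, ``Neural system level synthesis: Learning over all stabilizing policies for nonlinear systems,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2022, arXiv:2203.11812.

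\bibitem{ren} M.~Revay, R.~Wang, and I.~R. Manchester, ``Recurrent equilibrium networks: Flexible dynamic models with guaranteed stability and robustness,'' \emph{IEEE Trans. Autom. Control}, vol.~69, 2024.

\bibitem{boost} L.~Furieri, C.~L. Galimberti, and G.~Ferrari-Trecate, ``Learning to boost the performance of stable nonlinear systems,'' arXiv:2405.00871, 2024.

\bibitem{galimberti} C.~L. Galimberti, L.~Furieri, and G.~Ferrari-Trecate, ``Parametrizations of all stable closed-loop responses: From theory to neural network control design,'' \emph{Annu. Rev. Control}, vol.~60, 2025.

\bibitem{barbara} N.~H. Barbara, R.~Wang, A.~Megretski, and I.~R. Manchester, ``React to surprises: Stable-by-design neural feedback control and the Youla-REN,'' arXiv:2506.01226, 2025.

\bibitem{tutorial} L.~Furieri, S.~Han, A.~Martin, J.~Yu, and J.~Doyle, ``Learning, adapting, and certifying control policies in system-level coordinates,'' arXiv:2612.12216, 2026.

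\bibitem{local} L.~Furieri, ``Characterizing all locally exponentially stabilizing controllers as a linear feedback plus learnable nonlinear Youla dynamics,'' arXiv:2601.02244, 2026.

\bibitem{kellett} C.~M. Kellett and A.~R. Teel, ``Discrete-time asymptotic controllability implies smooth control-Lyapunov function,'' \emph{Syst. Control Lett.}, vol.~52, 2004.

\bibitem{james} M.~R. James and J.~S. Baras, ``Robust $H_\infty$ output feedback control for nonlinear systems,'' \emph{IEEE Trans. Autom. Control}, vol.~40, 1995.

\bibitem{shamma} J.~S. Shamma, ``Optimization of the $\ell^\infty$-induced norm under full state feedback,'' \emph{IEEE Trans. Autom. Control}, vol.~41, 1996.

\bibitem{huang} S.~Huang, M.~R. James, D.~Ne\v{s}i\'c, and P.~M. Dower, ``A unified approach to controller design for achieving ISS and related properties,'' \emph{IEEE Trans. Autom. Control}, vol.~50, 2005.

\bibitem{lima} T.~Alves Lima, M.~Della Rossa, and A.~Girard, ``Feedback stabilization of switched systems: Memory is not needed,'' arXiv:2605.19709, 2026.

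\bibitem{sontag} E.~D. Sontag, ``Further facts about input to state stabilization,'' \emph{IEEE Trans. Autom. Control}, vol.~35, 1990.

\bibitem{jiang} Z.-P. Jiang and Y.~Wang, ``Input-to-state stability for discrete-time nonlinear systems,'' \emph{Automatica}, vol.~37, 2001.

\bibitem{vidyasagar} M.~Vidyasagar and N.~Viswanadham, ``Algebraic design techniques for reliable stabilization,'' \emph{IEEE Trans. Autom. Control}, vol.~27, 1982.

\bibitem{french} D.~Buchstaller and M.~French, ``Robust stability for multiple model adaptive control, Part I: The framework,'' \emph{IEEE Trans. Autom. Control}, vol.~61, 2016.

\bibitem{sha} L.~Sha, ``Using simplicity to control complexity,'' \emph{IEEE Software}, vol.~18, 2001.

\bibitem{bose} S.~Bose, R.~Ibsen-Jensen, D.~Purser, P.~Totzke, and P.~Vandenhove, ``The power of counting steps in quantitative games,'' arXiv:2406.17482, 2024.

\bibitem{bertsekas} D.~P. Bertsekas, ``Infinite-time reachability of state-space regions by using feedback control,'' \emph{IEEE Trans. Autom. Control}, vol.~17, 1972.

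\end{thebibliography}

\end{document}
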